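# Exact Convex Prophet Inequalities under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gambler must buy one unit of a divisible good from $n$ suppliers who arrive one at a time with convex costs. There is no outside option, and each supplier's marginal cost is known beforehand up to a factor $R$. We determine the optimal competitive ratio against a prophet when the costs may have any joint distribution. In the worst case over $n$, it is $(R-1)/\ln R$ for general convex costs and $(R-1)^2/(R\ln^2R)$ for costs $a_ix^2$, and it has a closed form for every degree $p$. One deterministic algorithm attains all these ratios on every realization. It does not use the distribution, and it works under any polymatroid constraint. When the arrival order is not known in advance, we also find the exact ratio for each $n$, for general convex costs and for monomials. Finally, for general convex costs whose ranges may differ across suppliers, independence improves the ratio by at most a factor $1+1/\ln R$.

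## Keywords

Prophet inequality, convex costs, online procurement, competitive analysis, polymatroids

## 1. INTRODUCTION

Suppose that a buyer has to cover a fixed demand by contracting with $n$ suppliers in turn. Each supplier reveals a convex cost function on arrival, and the quantity bought from it cannot be revised. A utility that contracts for generation capacity is a typical example. It has a rough forecast of each generator's cost curve, and its forecast errors are correlated through fuel prices and weather. How much more must it pay than a prophet who sees all the curves at once?

Qin, Rajagopal, Vardi and Wierman [1] introduced this problem for independent costs. They asked for explicit competitive ratios for a wide class of cost functions, and for simple algorithms with good guarantees. For costs $a_ix^p$ with $a_i\in[\ell,u]$, they found the ratio when the buyer has an outside option. Without one, they solved the two-stage quadratic case, where the ratio is $\frac14(\sqrt R+1/\sqrt R)+\frac12$ with $R=u/\ell$; see also [2].

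Some bound on the uncertainty is necessary, since minimization admits no distribution-free prophet inequality [3, 4]. For independent linear costs in a common range, Li and Wu [5] show that the ratio is $\Theta(\sqrt R)$. Square-root ratios also hold for adversarial linear prices in a common range [6, 7], and for convex costs whose derivatives lie in one fixed positive interval [8]. That assumption excludes $x^2$. Item-dependent ranges or predictions have been studied for linear objectives in online search [9] and spanning trees [10]. For maximization, Hill and Kertz [11] treat bounded dependent rewards, and Dütting and Kleinberg [12] treat polymatroids.

We solve the problem without an outside option when each marginal cost curve is known up to a factor $R$ and the joint distribution is unrestricted. Two cases of the answer are as follows.

| Costs | $n$ suppliers, unknown order | Supremum over $n$ |
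|---|---|---|
| all convex | $\dfrac{R-1}{n(R^{1/n}-1)}$ | $\dfrac{R-1}{\ln R}$ |
| $a_ix^2$ | $\dfrac{(R-1)^2R^{1/n}}{n^2R\,(R^{1/n}-1)^2}$ | $\dfrac{(R-1)^2}{R\ln^2R}$ |

At $n=2$ the quadratic entry is the constant of [1]. The last column is tight even if all suppliers have the same forecast, so that the order is immaterial. The exact lower bounds use dependence. Section 5 gives nearly matching independent instances, and shows that square-root ratios are impossible for general convex costs even with independent coefficients in a common range.

The proofs use three familiar ideas: the greedy construction of polymatroid bases [13], randomly shifted geometric grids (see, e.g., [14]), and the optimality of an even split when the cost coefficients form a martingale (see, e.g., [15]).

## 2. MODEL AND PRELIMINARIES

Fix $R>1$ and put $L=\ln R$. Given a degree $p\ge1$, put $q=p-1$.

A *cost function* is a convex function $c:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We write $c'$ for its left derivative. Its *supply curve* is $y(t)=\sup\{x>0:c'(x)\le t\}\in[0,\infty]$, where $\sup\emptyset=0$. This curve is nondecreasing and right-continuous. It tends to $0$ as $t\downarrow0$ and to $\infty$ as $t\to\infty$. For $x,t>0$,

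$$
x\le y(t)\iff c'(x)\le t,\qquad c(x)=\int_0^\infty (x-y(t))_+\,dt. \tag{1}
$$

Each supplier has a *forecast* $f_i$, which is a cost function known in advance, with supply curve $z_i$. Its true cost $c_i$, with supply curve $y_i$, satisfies

$$
f_i'\le c_i'\le Rf_i',\qquad\text{that is,}\qquad z_i(t/R)\le y_i(t)\le z_i(t). \tag{2}
$$

For example, (2) holds for polynomials whose nonnegative coefficients are each known up to a factor $R$.

A *realization* consists of the true costs and the arrival order. It is drawn from a distribution $D$ that the gambler knows. We number the suppliers in order of arrival. At stage $i$ the gambler learns who has arrived and the function $c_i$, and then chooses $x_i\ge0$. The purchases must sum to $1$. We write $\mathrm{ALG}^\pi=\sum_ic_i(x_i)$ for the cost of policy $\pi$, and $\mathrm{OPT}$ for the least cost in hindsight. The *competitive ratio* of a class of instances is

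$$
\sup_{f,D}\ \inf_\pi\ \frac{\mathbb E[\mathrm{ALG}^\pi]}{\mathbb E[\mathrm{OPT}]}.
$$

Lower bounds for deterministic policies extend to randomized ones by conditioning on the random bits.

**Curvature.** Every cost function has *order* $1$. For $p>1$, we say that $c$ has order $p$ if $\varphi=(c')^{1/q}$ is convex and $\varphi(0+)=0$. Every polynomial with nonnegative coefficients and no term of degree below $p$ has order $p$. Indeed, $\varphi(x)/x$ is then nondecreasing, and so is $x\varphi'(x)/\varphi(x)$, because $\ln c'(e^v)$ is convex in $v$. Their product is $\varphi'$.

**Capacity constraints.** Theorem 1 allows the additional constraints $\sum_{i\in S}x_i\le g(S)$ for all sets $S$ of suppliers. Here $g$ is known, nondecreasing and submodular, with $g(\emptyset)=0$ and $g([n])=1$. Such *polymatroid constraints* describe, for instance, delivery to one sink through a capacitated flow network. The *basic problem* has $g(S)=1$ for all $S\neq\emptyset$. For $v\in[0,\infty]^n$ define

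$$
\rho(v)=\min_{S\subseteq[n]}\Big\{g(S)+\sum_{i\notin S}v_i\Big\}.
$$

In the basic problem, $\rho(v)=\min\{1,\sum_iv_i\}$. In general, $\rho$ is nondecreasing and $1$-Lipschitz in each coordinate, and it is unchanged when coordinates are capped at $1$. Also $\rho(0)=0$ and $\rho(1,\dots,1)=1$. Taking the union and the intersection of minimizing sets gives

$$
\rho(v\vee v')+\rho(v\wedge v')\le\rho(v)+\rho(v'). \tag{3}
$$

Every feasible $x$ satisfies $\sum_i\min\{x_i,v_i\}\le\rho(v)$. Writing $\mathbf y(t)=(y_i(t))_i$, we therefore obtain from (1) that

$$
\mathrm{OPT}\ge\int_0^\infty\big(1-\rho(\mathbf y(t))\big)\,dt. \tag{4}
$$

### 2.1 An algorithm without distributions

The number $\rho(\mathbf y(t))$ is the part of the demand that the market can serve at marginal price $t$. After stage $i$, the gambler knows that it lies between

$$
\begin{aligned}
\rho_i^-(t)&=\rho\big(y_1(t),\dots,y_i(t),z_{i+1}(t/R),\dots,z_n(t/R)\big),\\
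\rho_i^+(t)&=\rho\big(y_1(t),\dots,y_i(t),z_{i+1}(t),\dots,z_n(t)\big).
\end{aligned}
$$

These bounds do not depend on the order of future arrivals. Supplier $i$ narrows the bracket by $d_i^-=\rho_i^--\rho_{i-1}^-\ge0$ from below and by $d_i^+=\rho_{i-1}^+-\rho_i^+\ge0$ from above. The algorithm BRACKET buys from each supplier in proportion to the uncertainty that the supplier removes:

$$
x_i=\frac1L\int_0^\infty\big(d_i^-(t)+d_i^+(t)\big)\,\frac{dt}t. \tag{5}
$$

For example, in the basic problem with costs $a_ix^2$ and $a_i\in[\ell,u]$, the quantity left to buy after stage $i$ is

$$
\frac1{\ln(u/\ell)}\,\ln\frac{\sum_{j\le i}1/a_j+(n-i)/\ell}{\sum_{j\le i}1/a_j+(n-i)/u}.
$$

## 3. EXACT CONVEX PROPHET INEQUALITIES

Define

$$
\Gamma_1(R)=\frac{R-1}{L},\qquad
\Gamma_p(R)=\frac{R-1}{L}\left(\frac{q\,(1-R^{-1/q})}{L}\right)^{q}\quad(p>1).
$$

THEOREM 1. *Suppose that (2) holds and every $c_i$ has order $p\ge1$. For every $n$, every polymatroid constraint and every realization, BRACKET is feasible and pays at most $\Gamma_p(R)\cdot\mathrm{OPT}$.*

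The algorithm does not need to know $p$.

THEOREM 2. *Let $p>1$, and consider the basic problem with costs $a_ix^p$, where $a_i\in\{\ell,u\}$ and $u/\ell=R$. Over all $n$ and all joint distributions of the coefficients, the competitive ratio is exactly $\Gamma_p(R)$. Over all $n$ and all convex costs satisfying (2), it is exactly $\Gamma_1(R)$.*

For quadratic costs with $R=10$, the two-stage ratio of [1] is about $1.37$. Theorem 1 guarantees a ratio below $1.53$ for every horizon and every joint distribution.

### 3.1 Proof of Theorem 1

In this subsection we cap all supply curves at $1$. This affects neither the algorithm, nor (2) and (4), nor (1) for $x\le1$. Write $\mathbf z(t)=(z_i(t))_i$.

LEMMA 1. *The vector $x$ in (5) is feasible.*

*Proof.* Fix $t$ and move from $\mathbf z(t/R)$ to $\mathbf z(t)$ one coordinate at a time. First raise coordinates $1,\dots,n$, in this order, to $y_i(t)$. Then raise coordinates $n,\dots,1$, in this order, to $z_i(t)$. The two moves of coordinate $i$ increase $\rho$ by $d_i^-(t)$ and $d_i^+(t)$.

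Fix $\theta\in[1,R)$ and concatenate these paths for $t=\theta R^j$, $j\in\mathbb Z$. Along the resulting increasing path, $\rho$ rises from $0$ to $1$. Hence the numbers

$$
x_i^\theta=\sum_{j\in\mathbb Z}(d_i^-+d_i^+)(\theta R^j)
$$

sum to $1$.

Given $S$, let $v_S$ be $v$ with the coordinates outside $S$ set to zero. If a move $v\to v'$ raises a coordinate in $S$, then (3), applied to $v$ and $v'_S$, gives

$$
\rho(v')-\rho(v)\le\rho(v'_S)-\rho(v_S).
$$

The other moves leave $v_S$ unchanged, so the right-hand sides telescope. Since $\rho(v_S)\le g(S)$, we get $\sum_{i\in S}x_i^\theta\le g(S)$. Thus each $x^\theta$ is feasible, and so is the average $x=\frac1L\int_1^Rx^\theta\,d\theta/\theta$. ∎

Let $\xi$ be a random variable with $\ln\xi$ uniform on $[0,L]$. Put $\kappa=1$ if $p=1$, and $\kappa=(\mathbb E\,\xi^{-1/q})^q$ otherwise. Then $\Gamma_p(R)=\kappa(R-1)/L$.

LEMMA 2. *Let $c$ have order $p$ and capped supply curve $y$. If $h$ is measurable and $0\le h(t)\le y(t)-y(t/R)$ for all $t$, then*

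$$
c\left(\frac1L\int_0^\infty h(t)\,\frac{dt}t\right)\le\frac\kappa L\int_0^\infty h(t)\,dt.
$$

*Proof.* For every $T>0$,

$$
\frac1L\int_0^Th(t)\,\frac{dt}t\ \le\ \frac1L\int_{T/R}^Ty(t)\,\frac{dt}t\ =\ \mathbb E\,y(T/\xi)\ \le\ y(\kappa T).
$$

The first inequality follows by integrating the bound on $h$ and telescoping. For $p=1$, the last inequality is monotonicity. For $p>1$ it is Jensen's inequality, since $y(t)=\min\{1,\varphi^{-1}(t^{1/q})\}$ is concave in $t^{1/q}$.

Let $x$ be the argument of $c$ in the statement. It follows that $x\le1$ and

$$
(x-y(\kappa T))_+\le\frac1L\int_T^\infty h(t)\,\frac{dt}t.
$$

By (1) and Tonelli's theorem,

$$
c(x)=\kappa\int_0^\infty(x-y(\kappa T))_+\,dT\le\frac\kappa L\int_0^\infty h(t)\,dt.\qquad∎
$$

To finish the proof of Theorem 1, put $h_i(t)=d_i^-(t)+d_i^+(t/R)$. The measure $dt/t$ is scale invariant, so $x_i=\frac1L\int_0^\infty h_i(t)\,dt/t$. Since $\rho$ is $1$-Lipschitz in each coordinate,

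$$
h_i(t)\le\big[y_i(t)-z_i(t/R)\big]+\big[z_i(t/R)-y_i(t/R)\big]=y_i(t)-y_i(t/R).
$$

The forecasts also cancel in the sum over suppliers:

$$
\sum_ih_i(t)=\big[\rho(\mathbf y(t))-\rho(\mathbf z(t/R))\big]+\big[\rho(\mathbf z(t/R))-\rho(\mathbf y(t/R))\big].
$$

Lemma 2 and (4) now give

$$
\begin{aligned}
\sum_ic_i(x_i)&\le\frac\kappa L\int_0^\infty\big[\rho(\mathbf y(t))-\rho(\mathbf y(t/R))\big]\,dt\\
&=\frac{\kappa(R-1)}L\int_0^\infty\big(1-\rho(\mathbf y(t))\big)\,dt\ \le\ \Gamma_p(R)\cdot\mathrm{OPT}.\qquad∎
\end{aligned}
$$

### 3.2 Proof of Theorem 2

For $p>1$, Hölder's inequality gives $\mathrm{OPT}=(\sum_ia_i^{-1/q})^{-q}$ when the costs are $a_ix^p$. For $p=1$, $\mathrm{OPT}=\min_ia_i$. Define

$$
\Gamma_{n,p}(R)=\left(\frac1n\sum_{k=0}^{n-1}R^{k/n}\right)\left(\frac1n\sum_{k=0}^{n-1}R^{-k/(nq)}\right)^{q}, \tag{6}
$$

where the second factor is omitted if $p=1$. These are Riemann sums, so $\Gamma_{n,p}(R)\to\Gamma_p(R)$ as $n\to\infty$.

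The following construction extends the two-stage instance of [1].

LEMMA 3. *Let $p\ge1$ and $r=R^{1/N}$. Take $N$ suppliers with forecasts $r^{-j}x^p$, $j=0,\dots,N-1$. There is a distribution of arrival orders and costs $a_ix^p$ under which every policy has $\mathbb E[\mathrm{ALG}]\ge\Gamma_{N,p}(R)\,\mathbb E[\mathrm{OPT}]$.*

*Proof.* Let $J_1=0$. Given $J_1,\dots,J_i$, let $J_{i+1}$ be either $\min_{k\le i}J_k-1$ or $\max_{k\le i}J_k+1$. Since $J_i$ lies between these two values, the probabilities can be chosen so that $a_i=r^{J_i}$ is a martingale. On every path, $J_1,\dots,J_N$ are $N$ consecutive integers, in some order, and they include $0$.

The $i$th arrival has cost $a_ix^p$ and forecast $\ell_ix^p$, where

$$
\ell_i=a_i\ \text{ if }J_i\le0,\qquad \ell_i=a_i/R=r^{J_i-N}\ \text{ if }J_i>0.
$$

This reduces the exponents modulo $N$ into $\{1-N,\dots,0\}$. Hence each of the $N$ given suppliers arrives exactly once, and (2) holds.

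The purchase $x_i$ is a function of $J_1,\dots,J_i$. By the martingale property and convexity,

$$
\mathbb E[\mathrm{ALG}]=\mathbb E\Big[a_N\sum_ix_i^p\Big]\ge N^{-q}.
$$

On every path the $a_i$ are a rearranged geometric progression with ratio $r$. Therefore

$$
\Gamma_{N,p}(R)\cdot\mathrm{OPT}=N^{-q}\cdot\frac1N\sum_ia_i.
$$

The right-hand side has expectation $N^{-q}$. ∎

We now make the forecasts identical. Scale so that $\ell=1$ and $u=R$, and fix a large integer $M$. In Lemma 3, replace arrival $i$ by a block of $n_i=\lfloor M\ell_i^{-1/q}\rfloor$ consecutive suppliers, each with coefficient $a_i/\ell_i\in\{1,R\}$. The total number of suppliers is the same on every path.

The least cost of buying $X$ from block $i$ is $(a_i/\ell_i)\,n_i^{-q}X^p$. Since $\ell_i\le1$, this lies between

$$
M^{-q}a_iX^p\qquad\text{and}\qquad(M-1)^{-q}a_iX^p.
$$

The total that a policy buys from block $i$ is again a function of $J_1,\dots,J_i$. Hence the ratio is at least $(1-1/M)^q\,\Gamma_{N,p}(R)$. Let $M\to\infty$ and then $N\to\infty$. Theorem 1 gives the matching upper bound.

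The statement for all convex costs follows from Theorem 1 and the limit $\Gamma_p(R)\to\Gamma_1(R)$ as $p\downarrow1$. ∎

## 4. A FIXED NUMBER OF STAGES

The instance in Lemma 3 is extremal for each horizon.

THEOREM 3. *Consider the basic problem with $n$ suppliers, whose forecasts may differ, and with arbitrary joint distributions of costs and arrival order.*

*(a) For forecasts $\ell_ix^p$ and costs $a_ix^p$, with $p>1$ and $a_i\in[\ell_i,R\ell_i]$, the competitive ratio is exactly $\Gamma_{n,p}(R)$.*

*(b) For all convex costs satisfying (2), it is exactly $\Gamma_{n,1}(R)=\dfrac{R-1}{n(R^{1/n}-1)}$.*

Lemma 3 gives both lower bounds. The policies below do not use the distribution, and their guarantees hold on every realization. In (b), the guarantee is within an arbitrarily small error of $\Gamma_{n,1}(R)$.

### 4.1 Monomial costs

Put $K=R^{1/q}$, $b_i=a_i^{-1/q}$ and $\underline b_i=(R\ell_i)^{-1/q}$, so that $\underline b_i\le b_i\le K\underline b_i$. After stage $i$ the gambler knows

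$$
A_i=\sum_{j\le i}b_j+\sum_{j>i}\underline b_j,\qquad B_i=\sum_{j\le i}b_j+K\sum_{j>i}\underline b_j.
$$

The intervals $I_i=[B_i,KA_i]$ grow from a single point $I_0$ to $I_n=[B_n,KB_n]$, and $\mathrm{OPT}=B_n^{-q}$. The set $E_i=I_i\setminus I_{i-1}$ consists of at most two intervals and has length $|E_i|=(K-1)b_i$. Define

$$
\delta_i=q\int_{E_i}\frac{dv}v,\qquad G(\delta)=(1-e^{-\delta})(e^{\delta/q}-1)^q.
$$

Then $\sum_i\delta_i=L$. The policy buys

$$
x_i=\min\left\{\frac1n\left(\frac{G(\delta_i)}{G(L/n)}\right)^{1/p},\ 1-\sum_{j<i}x_j\right\}.
$$

**Feasibility.** With $U$ uniform on $[0,1]$,

$$
G(\delta)=q^{-q}\delta^pH(\delta),\qquad H(\delta)=\mathbb E[e^{\delta U}]\,\big(\mathbb E[e^{-\delta U/q}]\big)^q.
$$

The function $\ln H$ is convex and has derivative zero at $0$. Thus $H^{1/p}$ is convex and nondecreasing on $[0,\infty)$, which makes $G^{1/p}$ convex. By Jensen's inequality, $\sum_iG(\delta_i)^{1/p}\ge nG(L/n)^{1/p}$. Hence the purchases sum to $1$.

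**Cost.** We claim that

$$
G(\delta_i)\le q\,|E_i|^q\int_{E_i}v^{-p}\,dv. \tag{7}
$$

If $E_i$ is one interval, direct integration gives equality. Otherwise write $E_i=F\cup e^wF'$, where $w\ge0$ and $F'$ is an interval adjacent to $F$ on its right. Varying $w$ does not change $\delta_i$, and (7) is an equality at $w=0$.

Let $m,m'$ be the lengths of $F,F'$, and let $k,k'$ be the integrals of $v^{-p}$ over them. The derivative in $w$ of the logarithm of the right-hand side of (7) is

$$
q\left[\frac{e^wm'}{m+e^wm'}-\frac{e^{-qw}k'}{k+e^{-qw}k'}\right].
$$

It is nonnegative, because $v^{-p}$ is decreasing and so $k'/k\le m'/m$. This proves (7).

Since $a_i=(K-1)^q|E_i|^{-q}$, summing (7) gives

$$
\sum_ia_iG(\delta_i)\le(K-1)^q\,q\int_{B_n}^{KB_n}v^{-p}\,dv=G(L)\cdot\mathrm{OPT}.
$$

The policy therefore pays at most $\frac{G(L)}{n^pG(L/n)}\,\mathrm{OPT}$. Write $G(\delta)=(e^\delta-1)(1-e^{-\delta/q})^q$ and sum the geometric series in (6). This shows that the factor is $\Gamma_{n,p}(R)$. ∎

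### 4.2 General convex costs

We buy the demand in thin layers, each of which is a problem with linear prices. Supply curves are not capped here. Put $Z_i=\sum_{j>i}z_j$, and let

$$
\Pi(\sigma)=\min\Big\{t:\sum_jy_j(t)\ge\sigma\Big\}
$$

be the prophet's marginal price at demand $\sigma>0$.

Fix an integer $M\ge n$ and put $\varepsilon=1/M$. We construct online policies $x^0=0,x^1,\dots,x^M$, where $x^m$ buys $m\varepsilon$ in total. The gambler simulates all of them and follows $x^M$.

**Prices for one layer.** Given $x^m$ with $m<M$, put $w_i=x_i^m+\varepsilon$ and $\sigma=\sum_iw_i=(m+n)\varepsilon$. Define

$$
P_i=c_i'(w_i),\qquad W_i=\min\Big\{t:Z_i(t)\ge\sum_{j>i}w_j\Big\}\quad(0\le i<n),\qquad W_n=\infty.
$$

For $i<n$, $W_i$ is positive and finite. Both $P_i$ and $W_i$ are known at stage $i$, because $\sum_{j>i}w_j=\sigma-\sum_{j\le i}w_j$. They satisfy

$$
\Pi(\sigma)\ge\min\{P_1,\dots,P_i,W_i\}\qquad(0\le i\le n), \tag{8}
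$$

$$
W_i>W_{i-1}\ \Longrightarrow\ P_i\le RW_{i-1}\qquad(1\le i\le n). \tag{9}
$$

To see (8), take $t$ below the minimum. Then $y_j(t)<w_j$ for $j\le i$. If $i<n$, also $\sum_{j>i}y_j(t)\le Z_i(t)<\sum_{j>i}w_j$. So the total supply at price $t$ is less than $\sigma$.

To see (9), let $t=W_{i-1}$ and suppose that $P_i>Rt$. Then $z_i(t)\le y_i(Rt)<w_i$, so $Z_i(t)>\sum_{j>i}w_j$. This forces $i<n$ and $W_i\le t$.

**Buying the layer.** Start with $[\alpha_0,\beta_0]=[W_0,RW_0]$. At stage $i$, let $\beta_i$ be the point of $[\alpha_{i-1},\beta_{i-1}]$ nearest to $P_i$. Then let $\alpha_i$ be the point of $[\alpha_{i-1},\beta_i]$ nearest to $W_i$, with $\alpha_n=\beta_n$.

We have $\alpha_i\le\Pi(\sigma)$ for all $i$. For $i=0$ this is (8). If $\alpha_i>\alpha_{i-1}$, then $W_i\ge\alpha_i$. Moreover, each $j\le i$ has $\beta_j\ge\alpha_i>\alpha_{j-1}$, and hence $P_j\ge\beta_j\ge\alpha_i$. So (8) applies again.

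Put

$$
\gamma_i=\frac{\beta_{i-1}/\alpha_{i-1}}{\beta_i/\alpha_i}\ge1,
$$

so that $\prod_i\gamma_i=R$. We claim that

$$
P_i(\gamma_i-1)\le R(\alpha_i-\alpha_{i-1})+(\beta_{i-1}-\beta_i). \tag{10}
$$

There are three cases.

- If $\beta_i<\beta_{i-1}$, then $P_i\le\beta_i$. Inequality (10) follows from $\beta_{i-1}/\alpha_{i-1}\le R$ and the identity $\beta_i(\gamma_i-1)=\frac{\beta_{i-1}}{\alpha_{i-1}}(\alpha_i-\alpha_{i-1})+\beta_{i-1}-\beta_i$.
- If $\beta_i=\beta_{i-1}$ and $\alpha_i>\alpha_{i-1}$, then $\alpha_{i-1}<\beta_{i-1}$, and so $W_{i-1}\le\alpha_{i-1}<W_i$. By (9), $P_i\le R\alpha_{i-1}$, which gives (10).
- Otherwise both sides of (10) vanish.

Summing (10) yields

$$
\sum_iP_i(\gamma_i-1)\le(R-1)\alpha_n\le(R-1)\Pi(\sigma).
$$

By the AM–GM inequality, $\sum_i(\gamma_i-1)\ge n(R^{1/n}-1)$. The fractions

$$
\phi_i=\min\left\{\frac{\gamma_i-1}{n(R^{1/n}-1)},\ 1-\sum_{j<i}\phi_j\right\}
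$$

therefore sum to $1$, and they can be computed online. Set $x^{m+1}=x^m+\varepsilon\phi$. By convexity, the cost increases by at most

$$
\varepsilon\sum_i\phi_iP_i\le\varepsilon\,\Gamma_{n,1}(R)\,\Pi\big((m+n)\varepsilon\big).
$$

**Summing the layers.** The function $\Pi$ is nondecreasing, and by (4),

$$
\int_0^1\Pi(\sigma)\,d\sigma=\int_0^\infty\Big(1-\sum_jy_j(t)\Big)_+dt\le\mathrm{OPT}.
$$

Hence $x^M$ costs at most $\Gamma_{n,1}(R)\,\big(\mathrm{OPT}+n\varepsilon\,\Pi(2)\big)$.

Let $\Pi_0$ be defined like $\Pi$, but from the forecasts. By (2), $\Pi_0\le\Pi\le R\Pi_0$. Thus $\Pi(2)/\mathrm{OPT}\le R\Pi_0(2)/\int_0^1\Pi_0$, a bound that does not depend on the realization. Letting $M\to\infty$ proves (b). ∎

## 5. INDEPENDENT COSTS

The upper bounds above apply in particular to independent costs in a known order. They remain nearly tight there if the ranges may differ. The next instance uses a staircase of rising ranges, a device that also appears in the deterministic lower bound of [10].

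THEOREM 4. *For all $n$, $p\ge1$ and $R>1$, there are independent costs $a_ix^p$ with $a_i\in\{\ell_i,R\ell_i\}$, arriving in a known order, such that every policy for the basic problem satisfies*

$$
\frac{\mathbb E[\mathrm{ALG}]}{\mathbb E[\mathrm{OPT}]}\ \ge\ \frac{R}{n^{p-1}\big(1+n(R^{1/n}-1)\big)}.
$$

This matches the upper bounds in three senses.

- For $p=1$ and every $n$, it is within a factor $1+1/\ln R$ of the bound $\Gamma_{n,1}(R)$ for all convex costs, because $n(R^{1/n}-1)\ge\ln R$.
- For fixed $n$ and $p$, both it and $\Gamma_{n,p}(R)$ equal $(1+o(1))R^{1-1/n}/n^p$ as $R\to\infty$.
- For fixed $p$ and $n=\lceil\ln R\rceil$, it has the same order $R/\ln^pR$ as $\Gamma_p(R)$ when $R\to\infty$.

*Proof.* Put $r=R^{1/n}$ and $\ell_i=r^{i-1}/R$. Let $a_1=1$. For $i\ge2$, let $a_i$ take its high value $r^{i-1}$ with probability $1/r$, and its low value $\ell_i$ otherwise.

Let $\mu_i=r^{i-1}$ if $a_2,\dots,a_i$ are all high, and $\mu_i=0$ otherwise. Then $\mu_i\le a_i$, and $(\mu_i)$ is a martingale with mean $1$. Hence

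$$
\mathbb E[\mathrm{ALG}]\ge\mathbb E\Big[\mu_n\sum_ix_i^p\Big]\ge n^{-q}.
$$

The prophet can buy everything from the first low supplier, or from supplier $1$ if there is none. Thus

$$
\mathbb E[\mathrm{OPT}]\le\sum_{i=2}^nr^{-(i-2)}\Big(1-\frac1r\Big)\frac{r^{i-1}}R+r^{-(n-1)}=\frac{1+n(r-1)}R.\qquad∎
$$

For general convex costs, the exponent of $R$ in Theorem 1 cannot be lowered even if the suppliers are independent and share one forecast.

THEOREM 5. *For every $\eta>0$ there are $n$ and $C>0$ with the following property. For every $R>1$ there are a piecewise linear cost function $f$ and independent coefficients $a_1,\dots,a_n\in\{1,R\}$ such that every policy for the basic problem with costs $a_if$ has $\mathbb E[\mathrm{ALG}]\ge CR^{1-\eta}\,\mathbb E[\mathrm{OPT}]$.*

*Proof.* Fix an integer $N\ge\max\{4,3/\eta\}$, and put $r=R^{1/N}$ and $M=2N^2$. The suppliers arrive in blocks $0,1,\dots,N-1$. Block $k\ge1$ has $n_k=M^{N-k}$ suppliers and block $0$ has $n_1$, so $n$ depends only on $N$.

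In block $0$ all coefficients are $R$. In block $k\ge1$, each coefficient is $R$ with probability $r^{-1/n_k}$ and $1$ otherwise. Put $v_0=0$ and $v_k=N/n_k$ for $k\ge1$. Let $f$ have slope $r^{k-1}$ on $(v_{k-1},v_k]$, with the last slope continued to infinity.

Let $x_i$ be the purchases of a policy on the path where all coefficients are $R$. For supplier $i$ in block $k\ge1$, the process follows this path through stage $i$ with probability at least $r^{-k}$. Also $f(x_i)\ge r^{k-1}(x_i-v_{k-1})$. This supplier therefore contributes at least $(R/r)(x_i-v_{k-1})$ to the expected cost. A supplier in block $0$ contributes at least $Rx_i$. Since $\sum_{k\ge1}n_kv_{k-1}\le N^2/M=1/2$,

$$
\mathbb E[\mathrm{ALG}]\ge\frac R{2r}.
$$

Say that block $k\ge1$ *fails* if fewer than $n_k/N$ of its coefficients equal $1$. A union bound shows that this has probability at most $2^{n_k}r^{-(1-1/N)}$. If block $k$ does not fail, an even split among its cheap suppliers costs at most $r^{k-1}$. An even split over block $0$ always costs $R$. Using the first block that does not fail, or block $0$ if all fail, gives

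$$
\mathbb E[\mathrm{OPT}]\le2^n\left(\sum_{k=1}^{N-1}r^{(k-1)/N}+r^{N-(N-1)^2/N}\right)\le2^nNr^2.
$$

The ratio is thus at least $R^{1-3/N}/(2^{n+1}N)$. ∎

Theorems 4 and 5 do not give exact constants under independence. We also make no tightness claim for $n\ge3$ independent monomial costs with a common range.
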